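# Learning Causal Structures with Known Noise Variances from an Inexact Inverse Covariance Matrix: Worst-Case Instability and Stability under Random Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear structural equation model with known noise variances can be learned by estimating its inverse covariance matrix $\Theta$ and decomposing the estimate into a weighted directed acyclic graph (DAG). We study how accurate the estimate must be. The DAGs have bounded degree and arbitrary depth, their weights are bounded above and away from zero, and the condition number of $\Theta$ is unrestricted.

In the worst case the accuracy must be exponential in the number $d$ of variables. Two DAGs can have almost all their edges reversed while their inverse covariance matrices agree within any prescribed $e^{-o(d)}$. We prove that this instability disappears on every such graph when the weights are independent with variances bounded below; random signs suffice. With high probability, a polynomial-time algorithm then recovers the DAG exactly from every estimate with entrywise error $d^{-C}$.

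For weights with bounded densities we also obtain a guarantee at constant accuracy. Consider acyclic decompositions with the same weight bounds, inside a fixed bounded-degree support that contains the true edges. Any of them that fits $\Theta$ within $\varepsilon$ outside $g$ rows and columns is correct at all but $O(g+d\varepsilon^{\alpha})$ nodes, in expectation. This covers grossly misspecified noise variances, and a power of $\varepsilon$ is unavoidable.

## 1 Introduction

Many scalable methods for causal discovery separate statistics from structure. They first estimate the inverse covariance (precision) matrix $\Theta$, and then look for a DAG $B$ with
$$\Theta=(I-B)\Omega^{-1}(I-B)^{\mathrm T},\tag{1}$$
where $\Omega$ is the diagonal matrix of noise variances. When $\Omega$ is known, the acyclic solution is unique (Peters and Bühlmann, 2014; Loh and Bühlmann, 2014). The ICID method of Dong et al. (2022) is built on this equation. It searches within the support of $\Theta$, uses the residual of (1) to check its answer, and is meant to accept any estimator of $\Theta$. Its tolerance to misspecified variances is observed in experiments.

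These features call for more than uniqueness: an approximate solution of (1) should be close to the true DAG. Standard perturbation theory does not give this. Already on a directed path with the usual benchmark weights, the smallest eigenvalue of $\Theta$ is exponentially small in $d$. A thresholded or rounded estimate need not even be positive definite.

**Related work.** Ghoshal and Honorio (2018) solve (1) by removing one sink at a time. Their finite-sample algorithm returns to the sample covariance after each removal. Ajorlou et al. (2025) report that errors accumulate during this elimination, and counter it by periodically re-estimating $\Theta$ from the data. The guarantees of Chen et al. (2019), Gao et al. (2022) and Daskalakis et al. (2025) also rest on repeated regressions on the data. The last of these avoids condition numbers.

Perturbation bounds for Cholesky factors involve the inverse of the factor (Chang et al., 1996), which can be exponentially large for random triangular matrices (Viswanath and Trefethen, 1998). Sankararaman et al. (2019) study the stability of parameter recovery from covariances on a known graph. We know of no earlier guarantee for recovering a DAG of arbitrary depth and conditioning from a single polynomially accurate estimate of $\Theta$.

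**Contributions.** We assume bounded degrees and weights bounded above and away from zero. The noise variances are known, except where misspecification is stated.

1. *Worst case.* Accuracy $e^{-\Theta(d)}$ is necessary and sufficient. In particular, a polynomially small residual in (1) does not certify the edge directions (Theorem 4).
2. *Random weights.* Suppose the weights are independent with variances bounded below. On every DAG, with high probability, accuracy $d^{-C}$ suffices for exact recovery in polynomial time (Theorems 5 and 6). Only the number of children must be bounded.
3. *Constant accuracy and gross errors.* Suppose the weights have bounded densities. Every approximate acyclic solution inside a fixed bounded-degree support is then correct at most nodes. A corrupted row of $\Theta$, or a wrong noise variance, adds only a constant to the bound on the number of wrong nodes (Theorem 7). For planar supports this yields a near-linear-time estimator (Corollary 8).

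The mechanism is redundancy. The off-diagonal entries of (1) already determine the weights on a given graph, so each diagonal entry is a spare equation. Special weights can make these equations blind to a growing error. Random weights make them an effective check.

## 2 Background

### 2.1 Definitions and notation

The graph of $B\in\mathbb R^{d\times d}$ has an edge $i\to j$ when $B_{ij}\ne0$. We write $S_i$ for the set of children of $i$. For $0<\beta\le1\le M$, let $\mathcal B(\Delta,\beta,M)$ be the set of matrices whose graph is a DAG with at most $\Delta$ children per node, and whose nonzero entries have absolute value in $[\beta,M]$.

The norm $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|\cdot\|$ is the Euclidean or spectral norm. In an undirected graph, $N[i]$ consists of $i$ and its neighbours, and $N[Y]=\bigcup_{i\in Y}N[i]$. Constants $c,C,\alpha>0$ depend only on the parameters of the assumption in force. They never depend on $d$ or on the graph.

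### 2.2 Structural equation models

The model is $\mathbf X=B^{\mathrm T}\mathbf X+\mathbf N$ with uncorrelated noise. We use units in which the supplied noise variances equal one, and all assumptions on weights refer to these units. If the supplied variances are correct, then
$$\Theta=\varphi(B):=AA^{\mathrm T},\qquad A:=I-B .$$
Thus $\Theta$ is the Gram matrix of the rows of $A$. We write $a_i=(A_{il})_{l\in S_i}$.

**Lemma 1.** *Let $T$ contain all children of $i$, and neither $i$ nor a parent of $i$. With $a=(A_{il})_{l\in T}$,*
$$\Theta_{T,i}=A_{TT}\,a,\qquad \Theta_{ii}=1+\|a\|^2 .\tag{2}$$
*Moreover, $\|A_{TT}\|$ and $\|A_{TT}^{-1}\|$ are bounded in terms of $|T|$ and $M$.*

Indeed, row $i$ is supported on $T\cup\{i\}$, and $A_{ji}=0$ for $j\in T$. The matrix $A_{TT}$ is unit triangular in a topological order.

We use two models of randomness. In both, the DAG $G$ is arbitrary but fixed, and its edge weights are independent with absolute values in $[\beta,M]$.

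**Assumption 2.** *Each node has at most $\Delta$ children, and each weight has variance at least $\sigma^2>0$.*

**Assumption 3.** *The skeleton of $G$ lies in a fixed undirected graph $H$ of maximum degree at most $k$, and each weight has a density bounded by $\rho$.*

Assumption 2 allows arbitrary magnitudes with uniformly random signs. Both assumptions allow the benchmark law $\mathrm{Unif}([-2,-\frac12]\cup[\frac12,2])$. Taking $H$ to be the moral graph gives the support constraint of ICID.

## 3 Stable decomposition of an inexact precision matrix

Appendix A contains the proofs.

### 3.1 Decomposition in the worst case

**Theorem 4.** *(a) Let $h,m\ge2$ and $d=2h+m+2$. There are $B^+,B^-\in\mathcal B(3,\frac12,2)$ with*
$$\|\varphi(B^+)-\varphi(B^-)\|_{\max}=2^{1-h}$$
*whose graphs orient a path of $m$ edges in opposite directions and have fewer than $6h$ other edges each. The two precision matrices have the same support, which has maximum degree at most $8$ and contains the edges of both graphs.*

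*(b) The graph of every $B\in\mathcal B(\Delta,\beta,M)$ can be recovered from any $\hat\Theta$ with $\|\hat\Theta-\varphi(B)\|_{\max}\le C^{-d}$.*

Taking $h=o(d)$ reverses a fraction $1-o(1)$ of the edges. Taking $h$ proportional to $d$ shows that (b) has the right order.

### 3.2 Conditioning under random weights

Repeatedly remove from $G$ the sink with the smallest label, and renumber the nodes $1,\dots,d$ in order of removal. This order depends only on $G$, and children precede their parents. Let $x_t=(a_1,\dots,a_t)$. By Lemma 1, $F_t(x_t)=y_t(\Theta)$, where
$$F_t(x_t)=\Big(A_{S_iS_i}a_i,\ \tfrac12\|a_i\|^2\Big)_{i\le t},\qquad
y_t(\Theta)=\Big(\Theta_{S_i,i},\ \tfrac12(\Theta_{ii}-1)\Big)_{i\le t}.\tag{3}$$
Let $J_t$ be the Jacobian of $F_t$ at the true weights. If $x_t$ has no coordinates, set $\sigma_{\min}(J_t)=\infty$.

**Theorem 5.** *Under Assumption 2, for all $s>0$,*
$$\mathbb P\Big(\min_{t\le d}\sigma_{\min}(J_t)\le s\Big)\le C\,d\,s^{\alpha}.$$

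So the system (3) is polynomially well conditioned with high probability, even when $\Theta$ is exponentially ill conditioned.

### 3.3 Algorithm

Algorithm 1 removes sinks, as Ghoshal and Honorio (2018) do. After each removal it corrects all weights found so far, using all equations seen so far. Let $\mathbb H(y)=y$ if $|y|\ge\beta/2$, and $\mathbb H(y)=0$ otherwise.

**Algorithm 1** (elimination with correction).

*Input:* $\hat\Theta$ and $\beta$. Start with no node removed. For $t=1,\dots,d$:

1. For each remaining node $i$, go through the removed nodes $j$ in order of removal and compute
$$\tilde a^{(i)}_j=\mathbb H\Big(\hat\Theta_{ji}-\sum_{l<j}\hat A_{jl}\,\tilde a^{(i)}_l\Big).$$
2. Remove the node $i$ of smallest label with $\hat\Theta_{ii}-\|\tilde a^{(i)}\|^2<1+\beta^2/2$, or report failure if there is none. Its children are the support of $\tilde a^{(i)}$. Append the nonzero entries of $\tilde a^{(i)}$ to $\hat x_{t-1}$ to obtain $\tilde x$.
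3. Take one Gauss–Newton step, where ${}^+$ denotes the pseudoinverse:
$$\hat x_t=\tilde x+\mathrm DF_t(\tilde x)^{+}\big(y_t(\hat\Theta)-F_t(\tilde x)\big).$$
Store $\hat x_t$ in the removed rows of $\hat A$, with unit diagonal.

*Output:* $\hat B=I-\hat A$.

**Theorem 6.** *Under Assumption 2 there is a constant $C$ with the following property. Let $\delta\in(0,\frac12]$ and $\kappa=(d/\delta)^C$. With probability at least $1-\delta$, for every symmetric $\hat\Theta$ with $\varepsilon:=\|\hat\Theta-\Theta\|_{\max}\le\kappa^{-2}$, Algorithm 1 returns a matrix with graph $G$ and*
$$\|\hat B-B\|_{\mathrm F}\le\kappa\,\varepsilon .$$

The error in $\hat\Theta$ may depend on the weights in any way, and $\hat\Theta$ may be indefinite. No faithfulness condition is needed.

**Computational cost.** Step 3 is a least-squares problem of size $O(d)$. The algorithm therefore uses $O(d^4)$ arithmetic operations.

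### 3.4 Support-constrained decompositions and robustness

We now allow an accuracy that does not depend on $d$, together with gross errors. Under Assumption 3, let $\Xi$ be a set of nodes. Call $B'\in\mathcal B(k,\beta,M)$ an *$(\varepsilon,\Xi)$-fit* if its edges lie in $H$ and
$$|\varphi(B')_{ij}-\varphi(B)_{ij}|\le\varepsilon\quad\text{for all } i,j\notin\Xi\text{ with } i=j\text{ or } ij\in H .$$
The causal order of $B'$ is arbitrary.

**Theorem 7.** *Under Assumption 3, for each $\varepsilon\in(0,1)$ there is a random variable $U\ge0$, determined by $B$, with $\mathbb EU\le Cd\varepsilon^{\alpha}$ and the following property. For every $\Xi$ and every $(\varepsilon,\Xi)$-fit $B'$,*
$$\#\Big\{i:\ \max_j|B'_{ij}-B_{ij}|>\sqrt\varepsilon\Big\}\le U+C|\Xi| .$$

If $\sqrt\varepsilon<\beta$, every node outside this set has exactly the right children. The theorem holds for all fits at once, so it applies however the fit was computed. For $\Xi=\emptyset$, every fit has the true graph with probability at least $1-Cd\varepsilon^\alpha$.

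**Misspecification of the noise variances.** Suppose the true precision matrix is $ADA^{\mathrm T}$ with $D$ diagonal. Suppose $|D_{ll}-1|\le\varepsilon$ except at $g$ nodes, where $D_{ll}>0$ is arbitrary. The value $D_{ll}$ affects only entries indexed by $l$ and its parents. Hence $ADA^{\mathrm T}$ is within $C\varepsilon$ of $\varphi(B)$ outside $(k+1)g$ rows and columns, and the next result applies.

**Corollary 8.** *Under Assumption 3, let $H$ be given, with a set $\Xi_1$ whose deletion leaves components of at most $m$ nodes. Let $\hat\Theta$ be within $\varepsilon\in(0,1)$ of $\varphi(B)$ outside the rows and columns of $g$ unknown nodes. In time $d\,(C/\varepsilon)^{km}$, treating the components separately, one can compute a DAG in which the expected number of nodes with a wrong set of children is at most*
$$C\big(d\varepsilon^\alpha+g+|\Xi_1|\big).$$

For planar $H$, a set $\Xi_1$ of size $O(d/\sqrt m)$ can be found in time $O(d\log d)$ (Lipton and Tarjan, 1980). Any fixed error fraction is then attained in time $O(d\log d)$, at constant accuracy and with a constant fraction of corrupted nodes.

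## 4 Examples

### 4.1 Elimination without correction

Take the edges $t\to t-1$ and $t\to t-2$ with benchmark weights, and perturb only $\Theta_{12}=\Theta_{21}$ by $\varepsilon$. Without step 3, the algorithm computes
$$\hat A_{t,t-1}=\Theta_{t,t-1}-A_{t,t-2}\hat A_{t-1,t-2}.$$
Until a threshold decision fails, the error has size $\varepsilon\prod_{i=3}^t|B_{i,i-2}|$. Since $\mathbb E\log|B_{ij}|=\frac53\log2-1>0$, it typically reaches constant order after $O(\log(1/\varepsilon))$ nodes. Random weights alone do not stabilize plain elimination.

### 4.2 A polynomial loss is unavoidable

**Proposition 9.** *For arbitrarily large $d$ there are models satisfying Assumptions 2 and 3, with fixed parameters, in which every realization of $B$ has an $(O(d^{-0.92}),\emptyset)$-fit with a different graph.*

Disjoint copies of this example give fits with $\Omega(d\varepsilon^{1.1})$ wrong nodes once $d\ge C\varepsilon^{-1.1}$. So the power law in Theorem 7 is optimal apart from the value of $\alpha$.

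## 5 Discussion

Loh and Bühlmann (2014) and Dong et al. (2022) use the noise variances to select one solution of (1). Ghoshal and Honorio (2018) use them to recognize a sink. In our results they also keep the errors of earlier steps from growing. This gives a reason to fit the equations jointly, as ICID does. We do not analyze its $\ell_1$ objective or its solver.

Theorem 4 concerns methods that see only an entrywise approximation of $\Theta$. It is not a lower bound on sample size, since a method with access to the data can re-estimate marginals (Daskalakis et al., 2025).

Fixing a worst-case graph and randomizing its weights follows smoothed analysis (Spielman and Teng, 2004). Sankar et al. (2006) show that perturbation makes a matrix well conditioned. Here the matrix may stay exponentially ill conditioned, and it is the constrained factorization that becomes stable.

The proofs borrow some classical ideas. Theorem 5 has the form of a Wegner (1981) estimate, and its determinant update is that of recursive least squares. Log-determinants were used to count small eigenvalues by Craig and Simon (1983), with a logarithmic modulus. Our power law comes from the contraction (7) below. Theorem 7 uses a Peierls count of connected sets, repeated over scales.

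## 6 Conclusion and perspectives

For bounded-degree DAGs with known noise variances and weights bounded above and away from zero, exact recovery needs $\Theta(d)$ correct digits of the precision matrix in the worst case. With random weights, $O(\log d)$ digits suffice. With bounded densities and a given sparse support, a constant number of digits determines most of the graph.

The exponents in our proofs are not optimized, and we make no claim about practical performance. Two questions remain open. One is the optimal dependence of the exponents on the degree. The other is whether the fits of Theorem 7 can be found in polynomial time when $H$ has no small separators.

## A Proofs

### A.1 Proof of Theorem 5

**Step 1: a normal form.** Let $z=(z_1,\dots,z_t)$ be a perturbation of $x_t$, and let $Z$ be the corresponding perturbation of $A$. Put
$$W_i(z)=A_{S_iS_i}^{-1}Z_{S_iS_i},\qquad L_iz=W_i(z)a_i,\qquad u_i^{\mathrm T}z=a_i^{\mathrm T}W_i(z)a_i .$$
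The matrix $W_i(z)$ is strictly lower triangular. It depends only on $z_1,\dots,z_{i-1}$ and $a_1,\dots,a_{i-1}$. By Lemma 1, $\|u_i\|\le C$.

Block $i$ of $J_tz$ is $(p,q)=(A_{S_iS_i}z_i+Z_{S_iS_i}a_i,\ a_i^{\mathrm T}z_i)$. We have
$$z_i+L_iz=A_{S_iS_i}^{-1}p,\qquad u_i^{\mathrm T}z=a_i^{\mathrm T}A_{S_iS_i}^{-1}p-q .$$
Hence the quadratic form
$$z^{\mathrm T}Q_tz:=\sum_{i\le t}\Big(\|z_i+L_iz\|^2+(u_i^{\mathrm T}z)^2\Big)$$
is at most $C\|J_tz\|^2$. It is positive definite, because its vanishing forces $z_1,z_2,\dots$ to vanish in turn. It suffices to bound $\lambda_{\min}(Q_t)$ from below.

**Step 2: a determinant inequality.** Empty matrices have determinant one. For $\lambda\in[0,1]$ let
$$P_i(\lambda)=(Q_{i-1}+\lambda I)^{-1},\qquad h_i(\lambda)=1+u_i^{\mathrm T}P_i(\lambda)u_i .$$
The function $h_i$ is nonincreasing, and $\lambda h_i(\lambda)\le1+\|u_i\|^2\le C_1$.

Taking the Schur complement of the block of $z_i$ gives
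$$\det(Q_i+\lambda I)=(1+\lambda)^{|S_i|}\det\Big(Q_{i-1}+\lambda I+u_iu_i^{\mathrm T}+\tfrac{\lambda}{1+\lambda}L_i^{\mathrm T}L_i\Big).$$
Apply the matrix determinant lemma, first to $u_iu_i^{\mathrm T}$ and then to the last term. Using $\log\det(I+Y)\le\operatorname{tr}Y$ for $Y\succeq0$, we get
$$\log\frac{\det(Q_i+\lambda I)}{\det(Q_{i-1}+\lambda I)}\le\log h_i(\lambda)+\lambda\big(\Delta+\operatorname{tr}L_iP_i(\lambda)L_i^{\mathrm T}\big),$$
with equality at $\lambda=0$. Subtract that equality and sum over $i\le t$:
$$\log\det(I+\lambda Q_t^{-1})+\sum_{i\le t}\log\frac{h_i(0)}{h_i(\lambda)}\ \le\ \Gamma(\lambda):=\lambda\sum_{i\le d}\big(\Delta+\operatorname{tr}L_iP_i(\lambda)L_i^{\mathrm T}\big).\tag{4}$$
Every term on the left is nonnegative.

**Step 3: the spare equation detects every error.** Let $W$ be a fixed strictly triangular matrix, and write $a_i=\mathbb Ea_i+\zeta$. The products $\zeta_j\zeta_l$ with $j>l$ are orthogonal in $L^2$ to each other and to all affine functions of $\zeta$. Therefore
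$$\mathbb E(a_i^{\mathrm T}Wa_i)^2\ge\sigma^4\|W\|_{\mathrm F}^2,\qquad\text{while}\qquad\|Wa_i\|^2\le\Delta M^2\|W\|_{\mathrm F}^2 .\tag{5}$$

Let $\lambda>0$ and condition on $a_1,\dots,a_{i-1}$. This fixes $P_i(\lambda)$ and the map $W_i(\cdot)$, and leaves the law of $a_i$ unchanged. Write $P_i(\lambda)=\sum_rp_rp_r^{\mathrm T}$ and apply (5) to each $W_i(p_r)$. This gives
$$\mathbb E\operatorname{tr}L_iP_i(\lambda)L_i^{\mathrm T}\le\Delta M^2\sigma^{-4}\,\mathbb E\,u_i^{\mathrm T}P_i(\lambda)u_i .$$
Consequently
$$\mathbb E\,\Gamma(\lambda)\le C_2\,\nu(\lambda),\qquad\text{where }\nu(\lambda):=\lambda\sum_{i\le d}\mathbb E\,h_i(\lambda).\tag{6}$$

**Step 4: contraction.** Let $K>1$. Either $h_i(\lambda/K^2)\le Kh_i(\lambda)$, or else $h_i(0)/h_i(\lambda)>K$. In both cases
$$\frac{\lambda}{K^2}\,h_i\Big(\frac{\lambda}{K^2}\Big)\le\frac{\lambda h_i(\lambda)}{K}+\frac{C_1}{\log K}\log\frac{h_i(0)}{h_i(\lambda)} .$$
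Sum over $i$, take expectations, and use (4) and (6). For a large enough constant $K$,
$$\nu(\lambda/K^2)\le\Big(\frac1K+\frac{C_1C_2}{\log K}\Big)\nu(\lambda)\le\frac12\nu(\lambda).\tag{7}$$
Since $\nu(1)\le C_1d$, we obtain $\nu(K^{-2j})\le C_1d\,2^{-j}$ for all $j\ge0$.

If $\lambda_{\min}(Q_t)\le\lambda$ for some $t$, then (4) gives $\Gamma(\lambda)\ge\log2$. By Markov's inequality,
$$\mathbb P\Big(\min_t\lambda_{\min}(Q_t)\le K^{-2j}\Big)\le2C_1C_2\,d\,2^{-j}.$$
With Step 1, this proves the theorem for $\alpha=\log2/\log K$. ∎

### A.2 Proof of Theorem 6

**Lemma 10.** *There are constants $c_0\le1\le C_0$ such that the following holds for $B\in\mathcal B(\Delta,\beta,M)$ and $\|\hat\Theta-\Theta\|_{\max}\le e\le c_0$. Suppose the first $t-1$ nodes and their children have been found correctly, with weight errors at most $e$. Then steps 1 and 2 find node $t$ and its children correctly, with weight errors at most $C_0e$.*

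*Proof.* The removed set contains the children of each of its members. So for $j$ removed and $i$ remaining,
$$A_{ij}=\Theta_{ji}-\sum_{l<j}A_{jl}A_{il}.$$
Fix $i$. Suppose the entries of $\tilde a^{(i)}$ before $j$ have the correct support and total absolute error $E_j$. Then the argument of $\mathbb H$ differs from $A_{ij}$ by at most
$$(1+\Delta M)e+(M+1)E_j .$$
While this is below $\beta/2$, zero entries are returned exactly and nonzero entries are kept. Thus $E_j$ grows only at children of $i$, hence at most $\Delta$ times. By induction, all these errors are at most $C_0e<\beta/2$ when $c_0$ is small.

The quantity tested in step 2 is therefore $1+\sum_{l\text{ remaining}}B_{il}^2+O(e)$. The sum is zero for a sink of the remaining graph and at least $\beta^2$ for any other node. So exactly the sinks pass the test. ∎

By Theorem 5, with probability at least $1-\delta$ we have $\sigma_{\min}(J_t)\ge s:=(\delta/(Cd))^{1/\alpha}$ for all $t$, where $s\le1$. Work on this event. Let $r=\sqrt{(\Delta+1)d}\,\varepsilon$, which bounds $\|y_t(\hat\Theta)-y_t(\Theta)\|$, and let $e=4r/s$.

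Fix a small constant $c\le1$. Choose the exponent in $\kappa$ so that $\kappa\ge4\sqrt{(\Delta+1)d}/(cs)$. Then
$$\varepsilon\le e\le c\kappa\varepsilon\le c/\kappa\le cs .$$

We show by induction that the structure is correct through step $t$ and that $\|\hat x_t-x_t\|\le e$. Given this at $t-1$, Lemma 10 yields the correct structure at $t$. It also gives $\|z\|\le Ce$ for $z=x_t-\tilde x$.

The map $F_t$ has degree two. Its quadratic part $q(z)$ has blocks $(Z_{S_iS_i}z_i,\frac12\|z_i\|^2)$. Since $\|Z_{S_iS_i}\|\le\|z\|$, we have
$$\|q(z)\|\le2\|z\|^2,\qquad\|\mathrm DF_t(\tilde x)-J_t\|\le3\|z\| .$$
For small $c$, it follows that $\sigma_{\min}(\mathrm DF_t(\tilde x))\ge s/2$. Moreover, $y_t(\Theta)=F_t(\tilde x)+\mathrm DF_t(\tilde x)z+q(z)$, so
$$\hat x_t-x_t=\mathrm DF_t(\tilde x)^+\big(y_t(\hat\Theta)-y_t(\Theta)+q(z)\big).$$
Hence
$$\|\hat x_t-x_t\|\le\frac2s\big(r+2C^2e^2\big)\le\frac e2+4C^2c\,e\le e .$$
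This closes the induction, and $e\le\kappa\varepsilon$ gives the error bound. ∎

### A.3 Proof of Theorem 4

**(a)** The nodes are $u_0,\dots,u_h$, $v_0,\dots,v_{h-1}$ and $w_0,\dots,w_m$. Bold letters denote the corresponding coordinate vectors, with $\mathbf u_{-1}=0$. Put $\theta_t=2^{t-h-1}$, $r_0^\pm=0$, and
$$r_t^\pm=(1\pm\theta_t)\mathbf u_{t-1}+(-1\pm\theta_t)\mathbf v_{t-1}-2\mathbf u_{t-2}\qquad(1\le t\le h).$$
In $A^\pm=I-B^\pm$, the rows of $u_t$ and $v_t$ are $\mathbf u_t+r_t^\pm$ and $\mathbf v_t+r_t^\pm$. We call these the rows of level $t$. The remaining rows are:

| node | row of $A^+$ | row of $A^-$ |
|---|---|---|
| $w_0$ | $\mathbf w_0+\mathbf w_1+\mathbf u_{h-1}$ | $\mathbf w_0+\mathbf u_h+\mathbf u_{h-1}$ |
| $w_i$, $0<i<m$ | $\mathbf w_i+\mathbf w_{i+1}$ | $\mathbf w_i+\mathbf w_{i-1}$ |
| $w_m$ | $\mathbf w_m+\mathbf u_h-\mathbf u_{h-1}$ | $\mathbf w_m+\mathbf w_{m-1}-\mathbf u_{h-1}$ |

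Both $B^+$ and $B^-$ lie in $\mathcal B(3,\frac12,2)$. They orient the path $w_0,\dots,w_m$ oppositely and have $6h-2$ other edges each. We compare inner products of rows.

- Within level $t$ they depend only on $\|r_t^\pm\|^2$, which does not depend on the sign.
- Between levels $t\ge2$ and $t-1$ they equal $-1$ or $-3$, because $\theta_t=2\theta_{t-1}$.
- Between levels $t$ and $t-2$ they equal $-2$ or $0$, independently of the sign.
- The path rows have squared norms $3,2,\dots,2,3$. Consecutive ones have inner product $1$, and the two end rows have inner product $-1$.
- The rows of $w_0$ and $w_m$ have inner products $1$ and $-1$ with the row of $u_{h-1}$. Since $\theta_h=\frac12$, they have inner products $\frac32$ and $-\frac12$ with the row of $u_h$.
- Between levels $1$ and $0$ they are nonzero, and the two models differ by $2\theta_1=2^{1-h}$.

All other inner products vanish in both models. The claims about the support can be read from this list.

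**(b)** Run Algorithm 1 without step 3. By Lemma 10, the structure is correct and the errors after $t$ steps are at most $C_0^t\|\hat\Theta-\Theta\|_{\max}$, provided $C_0^d\|\hat\Theta-\Theta\|_{\max}\le c_0$. ∎

### A.4 Proof of Theorem 7

We may assume that $\varepsilon$ is below a small constant, since otherwise $U=d$ works. Put $\Theta=\varphi(B)$ and $\ell=\log(1/\varepsilon)$. Neighbourhoods and connectivity refer to $H$.

For a polynomial $\pi$, let $\|\pi\|$ be its largest absolute coefficient. We use the sublevel-set inequality of Carbery and Wright (2001) in the following form. If $\pi\ne0$ has degree at most two in $n\le k$ variables, then the set $\{a\in[-M,M]^n:|\pi(a)|\le\|\pi\|/K\}$ has volume at most $C(k,M)K^{-1/2}$. Since the densities are bounded, for $K>1$,
$$\mathbb P\big(|\pi(a_i)|\le\|\pi\|/K\big)\le CK^{-1/2}.\tag{8}$$

**Step 1: tests.** Fix a fit $B'$, and put $A'=I-B'$ and $e_i=\max_j|B'_{ij}-B_{ij}|$. Call $i$ *dirty* if $i\in N[\Xi]$, and *clean* otherwise.

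Orient $H$ along a topological order of $B'$. Let $O_i$ be the set of out-neighbours of $i$, and let $S_i'\subset O_i$ be its set of children in $B'$. For $T\in\{O_i,S_i'\}$ define $R=(A'_{TT})^{-1}A_{T,\cdot}$ and the *test*
$$\pi_i^T(a)=\|R_{\cdot i}+R_{\cdot S_i}a\|^2-\|a\|^2,\qquad a\in\mathbb R^{S_i}.$$
Note that $R_{\cdot i}+R_{\cdot S_i}a_i=(A'_{TT})^{-1}\Theta_{T,i}$. If $i$ is clean, Lemma 1 applied to $B'$ gives
$$R_{\cdot i}+R_{\cdot S_i}a_i=(A'_{il})_{l\in T}+O(\varepsilon),\qquad\pi_i^T(a_i)=O(\varepsilon).\tag{9}$$

**Lemma 11.** *Let $i$ be clean, and let $\eta$ be the largest norm of a test at a node of $N[i]$. Then $e_i\le C(\eta+\varepsilon)$.*

*Proof.* Since $e_i\le2M$, we may assume that $\eta$ is small.

Take $j\in N[i]$ and $T=O_j$. The constant coefficient of $\pi_j^T$ is $\|R_{\cdot j}\|^2\le\eta$. Hence $\|A_{T,j}\|\le C\sqrt\eta<\beta$, so $O_j$ contains no true parent of $j$. Thus every true edge with its head in $N[i]$ agrees with the orientation of $H$. It follows that $S_i\subset O_i$. It also follows that, for $T\subset O_i$, we have $A_{T,i}=0$ and the matrices $A_{TT}$ and $A'_{TT}$ are unit triangular in the same order.

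Now use the test at $i$ with $T=O_i$. For $l\in S_i$ we have $R_{ll}=1$, so the coefficient of $a_l^2$ is $\sum_{j\ne l}R_{jl}^2\le\eta$. By (9), $e_i\le C(\sqrt\eta+\varepsilon)<\beta$. Therefore $S_i'=S_i$.

Finally use $T=S'_i=S_i$. Here $R_{\cdot S_i}=I+W$ with $W$ strictly triangular, and
$$\pi_i^T(a)=a^{\mathrm T}(W+W^{\mathrm T}+W^{\mathrm T}W)a .$$
The coefficients of the squares bound the diagonal of $W^{\mathrm T}W$ by $\eta$, and hence bound all its entries by $\eta$. The mixed coefficients then give $\|W\|_{\max}\le2\eta$. Apply (9) once more. ∎

**Step 2: describing a cluster of errors.** Fix a scale $\tau\in[\varepsilon,\sqrt\varepsilon]$ and a ratio $K\in(1,1/\varepsilon]$. A *description* consists of a connected set $Y$ and, for each $i\in Y$:

- sets $S_i'\subset O_i\subset N[i]\setminus\{i\}$, such that the relation $j\in O_i$ is acyclic on $Y$;
- a label, clean or dirty;
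- a vector $\xi_i\in\mathbb Z^{O_i}$, with entries bounded in absolute value by a constant $C_3$ if $i$ is clean, and by $M/\tau+1$ if $i$ is dirty;
- if $i$ is clean, possibly a *mark* on one of its two tests.

Let $n=|Y|$, let $f$ be the number of dirty labels, and let $m$ be the number of marks. A given node lies in at most $C^n$ connected sets of size $n$. So it lies in at most $C^n\exp(kf\ell)$ descriptions with given $n$ and $f$.

A description defines a matrix $\tilde A$ as a function of the true weights. Rows outside $Y$ are copied from $A$. The nodes of $Y$ are processed in an order fixed by the description, with $O_i\cap Y$ before $i$. Row $i$ has diagonal entry one and vanishes outside $O_i\cup\{i\}$. On $O_i$ it equals
$$(\tilde A_{O_iO_i})^{-1}\Theta_{O_i,i}+\tau\xi_i\quad\text{if $i$ is clean},\qquad\tau\xi_i\quad\text{if $i$ is dirty}.$$
Let $\tilde\pi_i^T$ be the test computed with $\tilde A$ in place of $A'$. The description *succeeds* if all required inverses exist and every marked test satisfies
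$$\tilde\pi_i^T\ne0,\qquad|\tilde\pi_i^T(a_i)|\le\|\tilde\pi_i^T\|/K .$$

Reveal the true rows outside $Y$ first, and then those in $Y$ in processing order. Each $\tilde\pi_i^T$ is determined before $a_i$ is revealed, and $a_i$ is independent of the rows revealed earlier. By (8), a fixed description succeeds with probability at most $(CK^{-1/2})^m$.

Let $\gamma>0$ be a constant chosen below. Call a node *unlucky for $(\tau,K)$* if it lies in a successful description with
$$\tfrac12m\log K>C_4n+kf\ell+\gamma\ell .$$
Sum over descriptions, using $m,f\le n$. For $C_4$ large enough, independently of $\tau$, $K$ and $\gamma$, each node is unlucky with probability at most $\varepsilon^\gamma$. This event depends on $B$ but not on any fit.

**Step 3: every fit yields successful descriptions.** For a fit $B'$, let $\mathcal N_\tau=N[\{i:e_i>\tau\}]$, and let $Y$ be a connected component of $\mathcal N_\tau$. Use the sets $O_i,S'_i$ and the labels from Step 1.

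Neighbours of $Y$ outside $Y$ have $e_j\le\tau$, so their copied rows are within $\tau$ of the rows of $A'$. Suppose the same holds for the rows processed before $i$. If $i$ is clean, Lemma 1 and (9) show that $(\tilde A_{O_iO_i})^{-1}\Theta_{O_i,i}$ is within $C\tau$ of $(A'_{il})_{l\in O_i}$. This constant does not depend on $C_3$. So for $C_3$ large, an admissible $\xi_i$ brings the error back to at most $\tau$. If $i$ is dirty, round its row to multiples of $\tau$.

By induction, at every clean node of $Y$,
$$\|\tilde\pi_i^T-\pi_i^T\|\le C\tau,\qquad|\tilde\pi_i^T(a_i)|\le C\tau .$$
Mark a test at every clean node where one meets the success condition. The resulting description succeeds.

Let $C_5\ge1$ be a large constant, and suppose $i\in Y$ has $e_i>C_5K\tau$. Then $N[i]\subset Y$. By Lemma 11 and the last display, $N[i]$ contains a dirty node or a marked node. Hence
$$|Y\cap\mathcal N_{C_5K\tau}|\le(k+1)^2(m+f).$$
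If $Y$ contains a node that is not unlucky for $(\tau,K)$, then, since $\log K\le\ell$,
$$|Y\cap\mathcal N_{C_5K\tau}|\,\log K\le C_6\Big(|Y|+\ell\,|Y\cap N[\Xi]|+\gamma\ell\Big).\tag{10}$$
The constants $C_5$ and $C_6$ do not depend on $\tau$, $K$ or $\gamma$.

**Step 4: iteration over scales.** Set
$$\gamma=\frac1{20C_6},\qquad K_0=\exp(2C_6),\qquad\tau_j=(C_5K_0)^j\varepsilon,\qquad K_1=\frac{\varepsilon^{-1/4}}{C_5}.$$
Let $J$ be the largest index with $\tau_J\le\varepsilon^{3/4}$. For small $\varepsilon$ we have $c\ell\le J\le\ell$ and $\log K_1\ge\ell/5$. Call a node *lucky* if it is not unlucky for $(\tau_J,K_1)$ or for any $(\tau_j,K_0)$ with $j<J$. The expected number of other nodes is at most $(\ell+1)\varepsilon^\gamma d$.

Let $w$ be the number of lucky nodes with $e_i>\sqrt\varepsilon$. Let $\mathcal Y_j$ be the union of the components of $\mathcal N_{\tau_j}$ that contain such a node. There are at most $w$ of these components, and $\mathcal Y_{j+1}\subset\mathcal Y_j\cap\mathcal N_{\tau_{j+1}}$.

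Put $b=\ell\,(|N[\Xi]|+\gamma w)$. Summing (10) over the components with $K=K_0$ gives $|\mathcal Y_{j+1}|\le\frac12(|\mathcal Y_j|+b)$. Therefore
$$|\mathcal Y_J|\le2^{-J}d+b .$$
Since $C_5K_1\tau_J\le\sqrt\varepsilon$, one more application of (10), now with $(\tau_J,K_1)$, gives
$$\frac{w\ell}5\le C_6\big(2^{-J}d+2b\big)=C_62^{-J}d+2C_6\ell\,|N[\Xi]|+\frac{w\ell}{10}.$$
Thus $w\le10C_62^{-J}d+20C_6(k+1)|\Xi|$.

Let $U$ be $10C_62^{-J}d$ plus the number of nodes that are not lucky. Then $\mathbb EU\le Cd\varepsilon^\alpha$ for some constant $\alpha>0$, and the theorem follows. ∎

### A.5 Proof of Corollary 8

Let $\Xi_0$ be the set of $g$ corrupted nodes. Fix an $\varepsilon$-net of the allowed nonzero weights. In each component of $H-\Xi_1$, enumerate all acyclic choices of rows with edges in $H$ and nonzero weights in the net. Edges into $\Xi_1$ are allowed.

Select a choice whose Gram matrix agrees with $\hat\Theta$ within $C\varepsilon$ outside the smallest possible subset of the component. For $C$ large, the rounded true rows qualify with a subset of $\Xi_0$. So the selected subsets have total size at most $g$. The enumeration takes the stated time.

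Give the nodes of $\Xi_1$ no children. The combined graph is then acyclic. It is a $((C+1)\varepsilon,\Xi)$-fit, where $\Xi$ is the union of $\Xi_0$, $\Xi_1$ and the selected subsets. If $(C+1)\varepsilon<\beta^2$, apply Theorem 7. Otherwise the bound is trivial. ∎

### A.6 Proof of Proposition 9

Take a complete binary tree of depth $h$, directed away from the root, so that $d=2^{h+1}-1$. For every non-root internal node $j$, add an *extra* edge from the tree parent of $j$ to the left child of $j$.

Draw the entries of $A$ on the edges independently and uniformly:

- from $[0.5,0.6]$ on the left edge of the root;
- from $[0.9,1]$ on the other left edges;
- from $[1.5,1.6]$ on the right edges;
- from $[1.9,2]$ on the extra edges.

Both assumptions hold with $\beta=\frac12$, $M=2$ and $H$ the skeleton.

Define $A'$ from the root downwards, leaving the extra edges unchanged. Set the left entry of the root to zero. At a non-root internal node $j$ with tree parent $i$ and left child $l$, put
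$$A'_{jl}=A_{jl}-\frac{A'_{ij}-A_{ij}}{A_{il}} .$$
At every internal node, choose the new right entry to be positive and to preserve the norm of the row.

Suppose a left entry changes from $a$ to $a'$, and the right entry changes from $b$ to $b'$. Then
$$|b'-b|=|a'-a|\,\frac{a+a'}{b+b'} .$$
At the root, both changes are at most $0.6$ and $b'\le1.8$. Elsewhere, by induction, $|a'-a|\le0.6/1.9<\frac13$. This gives $a'\in[\frac12,\frac43]$, $b'\in[1.2,1.8]$ and $|b'-b|\le|a'-a|$. So all new nonzero weights are admissible, and the changes in rows at depth $t$ are at most $0.6\cdot1.9^{-t}$.

The diagonal of the Gram matrix is unchanged. On a tree edge $i\to j$ with $j$ internal, the entry $A_{ij}+A_{il}A_{jl}$ is unchanged by construction. Entries on extra edges are unchanged, and entries outside the skeleton are zero. Only the entries on tree edges into leaves differ, by at most $0.6\cdot1.9^{1-h}=O(d^{-0.92})$. The graph of $I-A'$ lacks the left edge of the root. ∎
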